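# Limits of Federated Richardson-Romberg Extrapolation: One Order of Accuracy per Restart

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication extrapolation can save for FedAvg when the number of rounds $T$ is below the condition number. With constant or decaying schedules, no estimator built from polynomially many gradient samples improves on plain FedAvg by more than logarithmic factors in the worst case. This holds already for quadratic clients with similar Hessians. More generally, if each run may restart its schedule $r$ times, the minimax error on these problems has order $T^{-(r+1)}$. We attain this rate, with the optimal dependence on gradient and Hessian heterogeneity up to logarithmic factors, by a fixed linear combination of FedAvg runs.

## 1 INTRODUCTION

With heterogeneous clients, the local steps of FedAvg (McMahan et al., 2017) bias its limit. Mangold et al. (2025) showed that this bias is linear in the step size to first order. They cancel the linear term by combining two runs, and reach root mean squared error $\epsilon$ in $O(\epsilon^{-2/3}\log(1/\epsilon))$ rounds, where FedAvg needs order $1/\epsilon$. Their result concerns a fixed problem, and they leave open its dependence on the strong convexity constant $\mu$ and the smoothness constant $L$.

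This dependence matters. With a single local step and a large batch, FedAvg already needs only $O(\kappa\log(1/\epsilon))$ rounds, where $\kappa=L/\mu$. Local steps therefore pay off when the number of rounds is well below $\kappa$. One may hope that extrapolation helps in this regime too, perhaps with more runs or a nonlinear rule. Quadratic problems look especially favorable, since their bias is a rational function of the step size.

We show that the attainable order is instead set by the number $r$ of times that a run's schedule may go back up. With $\zeta_1$ and $\zeta_2$ denoting gradient and Hessian heterogeneity, the optimal error after $T\ll\kappa$ rounds is, up to logarithmic factors,

$$\psi_r(T)=\frac{\zeta_1}{\mu\sqrt T}\,\min\Big\{1,\frac{\zeta_2}{\mu\sqrt T}\Big\}^{2r+1}.\tag{1}$$

Our contributions are the following.

- We construct one quadratic problem on which all iterates of all runs with at most $r$ restarts stay exponentially close to a hyperplane that misses the solution. This gives the lower bound (1) for linear extrapolation of any order, even with step sizes and weights chosen in hindsight.
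- Under Gaussian gradient noise, we extend the bound to arbitrary estimators. They may choose their runs adaptively and read every stochastic gradient of every client. For $r=0$, plain FedAvg is thus minimax optimal up to logarithmic factors.
- We attain (1) for every fixed $r$ with polylogarithmically many runs.
- For quadratics, we find the dependence on $\kappa$ left open by Mangold et al. (2025). A bound of $\epsilon^{-2/3}$ rounds must carry a factor $\kappa^{1/3}$, up to logarithms, and this factor suffices.

**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $\operatorname{avg}_c=\frac1N\sum_{c=1}^N$ and $\operatorname{err}(\hat\theta)=\mathbb E^{1/2}\|\hat\theta-\theta^\star\|^2$.

## 2 PRELIMINARIES

**Federated Averaging.** We seek the minimizer $\theta^\star$ of $f=\operatorname{avg}_c f_c$, with an even number $N$ of clients. A *round* has a step size $0<\gamma\le1/L$, a number $H\ge1$ of local steps, and a batch size $m\ge1$. All clients start from a common point and take $H$ stochastic gradient steps on their own functions, with $m$ fresh samples per step. The average of their endpoints is the next global iterate. We call $s=\gamma H$ the *length* of the round.

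A *run* is a sequence of rounds started at $0$. If its lengths are $s_1,s_2,\dots$, its number of *restarts* is

$$\max_{a>0}\ \#\{t:\ s_t<a\le s_{t+1}\}.$$

Constant and non-increasing schedules have no restart. A warm-up followed by a decay has one. A *$(T,r)$-run* has at most $T$ rounds and at most $r$ restarts.

**Extrapolation Schemes.** A *$(T,r,n)$-scheme* performs any number of $(T,r)$-runs, which may share initial segments, and draws at most $n$ gradient samples in total. Its *record* consists of its internal randomness and all stochastic gradients computed so far. The parameters of each round, and the final estimate $\hat\theta$, may be any measurable functions of the record. Rounds always start at $0$ or at a global iterate, so the extrapolated point is never fed back to the clients.

The estimators of Mangold et al. (2025) are schemes with $r=0$. Note that $T$ limits each run separately, so our lower bounds also apply to total communication.

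**Assumptions.** Fix positive constants $\mu\le L$, $\zeta_1$, $\zeta_2$, $\sigma$ and $B\ge\zeta_1/\mu$.

**A1 (Regularity).** We have $f_c(\theta)=\frac12\langle\theta-\theta_c^\star,A_c(\theta-\theta_c^\star)\rangle$ with $\mu I\preceq A_c\preceq LI$, and $\|\theta^\star\|\le B$.

**A2 (Heterogeneity).** With $\bar A=\operatorname{avg}_cA_c$, we have $\operatorname{avg}_c\|\nabla f_c(\theta^\star)\|^2\le\zeta_1^2$ and $\operatorname{avg}_c\|A_c-\bar A\|^2\le\zeta_2^2$.

**A3 (Variance).** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

Our hard problems have either exact gradients or additive Gaussian noise. They therefore also satisfy the regularity and moment assumptions of Mangold et al. (2025).

## 3 RELATED WORK

**Lower Bounds for Federated Averaging.** Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024, 2026) prove lower bounds on the error of FedAvg's own output, most recently under Hessian similarity. Such bounds do not pass to signed combinations of runs. Lower bounds for general distributed methods (Arjevani and Shamir, 2015) do apply to combinations, but under strong convexity they are only logarithmic in $1/\epsilon$. Like these, our construction uses chains of coordinates (Nesterov, 2004). Its new ingredient is a link between chains that only short rounds can cross. We also use the standard device of hiding a random direction in high dimension (Nemirovski and Yudin, 1983).

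**Heterogeneity Bias and Its Correction.** Charles and Konečný (2021) study the trade-off between bias and speed on quadratics. Wang (2026) finds its exact form for a single fixed point without Hessian similarity, which corresponds to the $T^{-1/2}$ branch of (1). The other branch, for $r=0$, is the upper bound in Theorem 2 of Mangold et al. (2025). Methods with feedback, such as DANE (Shamir et al., 2014) and Scaffold (Karimireddy et al., 2020; Tovmasyan et al., 2026), remove the bias and benefit from similarity. Our upper bound applies defect correction (Stetter, 1978), and uses the same second-order cancellation as DANE.

**Richardson-Romberg.** Step size extrapolation has been analyzed for SGD (Dieuleveut et al., 2020), at higher orders for linear stochastic approximation (Huo et al., 2022), and for decentralized SGD (Versini et al., 2026). Numerical analysts know that methods can lose their order on stiff differential equations (Prothero and Robinson, 1974; Hairer and Lubich, 1988). Our case $r=0$ is a minimax counterpart of this effect. We know of no earlier polynomial lower bound for arbitrary post-processing of strongly convex FedAvg, and of no result relating its order to restarts.

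## 4 LOWER BOUND FOR DETERMINISTIC FEDAVG

We begin with exact gradients. In this section and the next, $r\ge0$, $T\ge1$ and $\ell\ge6$ are integers such that

$$\kappa\ge300\,\ell^2T.\tag{2}$$

The parameter $\ell$ will be logarithmic. Set

$$d_0=(r+1)(\ell+2),\qquad \Delta=\frac{\psi_r(900\,\ell^3T)}{16^{\,r+1}},\qquad \delta=2Te^{-\ell}\,\frac{\zeta_1}{\mu}.$$

**Proposition 1 (A Hidden Coordinate).** *Assume (2). There is a problem in dimension $d_0$, satisfying A1 and A2, such that:*

*(a) the last coordinate of $\theta^\star$ is at least $2\Delta$;*

*(b) in every $(T,r)$-run with exact gradients, the last two coordinates of every local or global iterate form a vector of norm at most $\delta$.*

The proof is in Appendix A. The problem consists of $r+1$ chains of weakly curved coordinates, each entered through a *gate* of two strongly curved coordinates. In a long round the gates relax and their net effect vanishes, so nothing passes through them. Short rounds pass through a gate, but $T$ of them do not suffice to cross a chain. Each chain therefore requires a short round followed by a long one, and this costs a restart.

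Taking last coordinates gives our first lower bound.

**Theorem 1 (Linear Extrapolation).** *On the problem of Proposition 1, let $\theta_1,\dots,\theta_J$ be iterates of any $(T,r)$-runs with exact gradients. For all real $w_1,\dots,w_J$,*

$$\Big\|\sum_jw_j\theta_j-\theta^\star\Big\|\ge2\Delta-\delta\sum_j|w_j|.$$

For fixed $r$ and $\zeta_2/\mu$, and total weight at most $W\geq 1$, a choice $\ell=O(\log(2TW))$ makes the right-hand side at least $\Delta$. Since gradients are affine, the mean of a stochastic run with a fixed schedule is the corresponding exact run. Theorem 1 therefore also bounds the bias of fixed combinations of stochastic runs, even when these runs share their samples.

## 5 LOWER BOUND FOR STOCHASTIC FEDAVG

Theorem 1 leaves room for very large weights and for nonlinear estimators. For instance, an estimator could try to learn the Hessians from the fluctuations of the iterates. With noise, and in high dimension, neither approach helps.

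**Theorem 2 (Arbitrary Extrapolation).** *Assume (2), and let $\ell\ge\log(\kappa\zeta_1\sqrt n/\sigma)$ and $d\ge33n^3d_0$. For every $(T,r,n)$-scheme in $\mathbb R^d$, there is a problem satisfying A1–A3, with independent additive $\mathcal N(0,\frac{\sigma^2}dI)$ gradient noise, on which*

$$\mathbb P\big(\|\hat\theta-\theta^\star\|\ge\Delta\big)\ge\tfrac12 .$$

We prove this in Appendix B. The sample budget enters $\Delta$ only through its logarithm, so polynomially many additional runs or samples cannot change the exponent in (1).

## 6 OPTIMAL EXTRAPOLATION FOR FEDERATED AVERAGING

**Extrapolation with Restarts.** To match the lower bound, we compare runs that differ by one inserted round with a single local step. Fix integers $1\le S\le\kappa$ and $\ell\ge\log(2\kappa)$, and set

$$H=\lceil\kappa/S\rceil,\qquad\gamma=\frac1{\mu SH},\qquad K=\ell S.$$

Let $\Phi_h$ be the map of one exact round with step size $\gamma$ and $h$ local steps, with $\Phi_0=\mathrm{Id}$. Define

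$$\mathsf C=\mathrm{Id}+\sum_{t=0}^{K-1}\sum_{h=0}^{H-1}w_tw'_h\,\big(\Phi_H^t\circ\Phi_h\circ\Phi_1-\Phi_H^t\circ\Phi_h\big).\tag{3}$$

Here $(w_t)$ and $(w'_h)$ are the sparse weights given by Lemma 2 (Appendix D) for sums of $K$ and $H$ terms, with $p=\lceil\log_2(4\kappa\ell e^\ell)\rceil$. They do not depend on the client functions.

The maps in (3) are affine and their coefficients sum to one. Hence $\mathsf C^r(\Phi_H^K(0))$ expands into a linear combination of endpoints of exact FedAvg runs. If $\zeta_2\le\mu\sqrt S$, our estimator $\hat\theta$ is this combination, with each run performed using stochastic gradients and batch size $m$. Otherwise, it is the last iterate of the plain run with $K$ rounds of $H$ steps.

**Theorem 3 (Matching Upper Bound).** *Assume A1–A3. The estimator uses at most $(C\ell^4)^r$ runs, for a universal constant $C$. Each has at most $(r+1)(\ell S+1)$ rounds and at most $r$ restarts. Moreover,*

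$$\operatorname{err}(\hat\theta)\le\sqrt2\,\psi_r(S)+2\cdot3^re^{-\ell}B+\frac{(5\ell\kappa)^r\,\sigma}{\mu\sqrt{Nm}}.$$

The proof is in Appendix C.2. Together, Theorems 2 and 3 give the communication complexity, which is

$$T_r^\star(\epsilon)=\max\Bigg\{1,\ \min\bigg\{\kappa,\ \Big(\frac{\zeta_1}{\mu\epsilon}\Big)^2,\ \Big(\frac{\zeta_1\zeta_2^{2r+1}}{\mu^{2r+2}\,\epsilon}\Big)^{\frac1{r+1}}\bigg\}\Bigg\}.$$

**Corollary 1 (Communication Complexity).** *Fix $r\ge0$. Let $\Lambda\ge3$ be an upper bound on $N$, $\kappa$, $B/\epsilon$, $\sigma/(\mu\epsilon)$ and $\mu\epsilon/\sigma$. Call a scheme accurate if $\operatorname{err}(\hat\theta)\le\epsilon$ on all problems satisfying A1–A3, in every dimension.*

*(a) Some accurate scheme with at most $r$ restarts per run uses $\Lambda^{O_r(1)}$ samples and $O_r(T_r^\star(\epsilon)\log^{4r+1}\Lambda)$ rounds in total. For $r=0$, it is a single run of FedAvg.*

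*(b) For every $a>0$, every accurate $(T,r,n)$-scheme with $n\le\Lambda^a$ has $T=\Omega_{r,a}(T_r^\star(\epsilon)/\log^3\Lambda)$.*

We prove this in Appendix C.3 and summarize it in Table 1.

| Method | Rounds needed and sufficient |
|---|---|
| Plain FedAvg, best constant parameters | $\min\{\kappa,\epsilon^{-1}\}$ |
| Best scheme with no restart | $\min\{\kappa,\epsilon^{-1}\}$ |
| Best scheme with $r$ restarts | $\min\{\kappa,\epsilon^{-1/(r+1)}\}$ |

*Table 1: Communication complexity for fixed $\mu,\zeta_1,\zeta_2,r$ and a polynomial sample budget, up to logarithmic factors.*

**Two-Run Richardson-Romberg.** We now return to the estimator $\vartheta_T=2\theta_T^{(\gamma,H)}-\theta_T^{(2\gamma,H)}$ of Mangold et al. (2025), with batch size one.

**Proposition 2 (Explicit Constants).** *Assume A1–A3. Let $2\gamma L\le1$, and let $s=\gamma H$ satisfy $2\mu s\le1$. Then*

$$\operatorname{err}(\vartheta_T)\le\frac{12\,\zeta_1\zeta_2\,s}{\mu}\min\{1,Ls\}+8Be^{-\mu sT}+4\sigma\sqrt{\frac{\gamma}{\mu N}}.$$

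The proof is in Appendix C.4. Fix $\mu,\zeta_1,\zeta_2$, let $\epsilon\le1$, and take $\gamma$ small at a given $s$. Up to logarithms, the proposition gives a round complexity of

$$\min\{\epsilon^{-1},(\kappa/\epsilon)^{1/2}\}\le\kappa^{1/3}\epsilon^{-2/3}.$$

Conversely, apply Corollary 1(b) with $r=0$ and $\kappa=1/\epsilon$. Any guarantee of $\kappa^x\epsilon^{-y}$ rounds with polynomially many samples must have $x+y\ge1$. Thus $1/3$ is the smallest exponent of $\kappa$ that can accompany $\epsilon^{-2/3}$.

**Remark 1.** The absence of feedback is essential. Suppose that gradients are exact, that $\zeta_2\le\mu/2$, and that the server may start new runs from $\mathsf C(\theta)$. With $S=1$ and $\ell\ge3$, inequality (9) below shows that each application of $\mathsf C$ halves the error. Polylogarithmically many rounds then suffice, as for DANE.

## 7 CONCLUSION

With fewer rounds than the condition number, extrapolating constant or decaying FedAvg runs gains at most logarithmic factors in the worst case. Each restart then adds exactly one order of accuracy when the Hessians are similar. The lower bounds extend to any larger class of smooth and strongly convex problems, whereas our upper bounds use the quadratic structure. We have not optimized the logarithmic factors or the sample cost of Theorem 3, whose polynomial degree grows with $r$. Server step sizes, momentum and control variates lie outside the model.

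# Supplementary Materials

## A The Hard Problem – Proof of Proposition 1

### A.1 Construction

Let $k=r+1$, $T'=900\ell^3T$ and $R=\zeta_1/\mu$. Set

$$M=2\mu\ell^2,\qquad\lambda=100\mu\ell^2T,\qquad\rho=\frac{\zeta_1}{3\lambda},\qquad\alpha=\min\Big\{1,\frac{\zeta_2}{\mu\sqrt{T'}}\Big\},$$

and define $\varphi\in(0,\pi/2)$ by $\tan\varphi=\alpha/(20\sqrt{\ell T})$.

Take an orthonormal basis of $\mathbb R^{d_0}$ made of gate vectors $a_i,a'_i$ and chain vectors $e_{i,1},\dots,e_{i,\ell}$, for $1\le i\le k$. Its last two vectors are $e_{k,\ell-1}$ and $e_{k,\ell}$. Denote the corresponding coordinates by $x_i,x'_i,y_{i,j}$. Let $X$ and $Y$ be the spans of the gate vectors and of the chain vectors. Define a symmetric matrix $G$ by

$$\langle\theta,G\theta\rangle=\sum_{i=1}^k\Big[\mu\sum_{j=1}^\ell y_{i,j}^2+M\sum_{j=1}^{\ell-1}(y_{i,j}-y_{i,j+1})^2+2\lambda\big(x_i^2-x_ix'_i+(x'_i)^2\big)\Big].$$

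It preserves each chain and each gate. Its spectrum lies in $[\mu,\mu+4M]$ on $Y$ and in $[\lambda,3\lambda]$ on $X$. By (2), we have $\mu+4M\le3\lambda\le L$.

Let $Q_\pm$ rotate by the angle $\pm\varphi$ each of the mutually orthogonal oriented planes

$$(e_{i,1},a'_i)\quad(1\le i\le k),\qquad\qquad(e_{i-1,\ell},a_i)\quad(2\le i\le k),$$

and fix all other basis vectors. For example, $Q_\pm e_{i,1}=\cos\varphi\,e_{i,1}\pm\sin\varphi\,a'_i$. Half of the clients have type $+$ and half have type $-$, with

$$A_\pm=Q_\pm^\top GQ_\pm,\qquad\theta_\pm^\star=\mp\rho\,a_1.$$

**Checking the assumptions.** We have $\mu I\preceq A_\pm\preceq3\lambda I$ and $\|A_\pm\theta_\pm^\star\|\le\zeta_1$. Thus $\|\theta^\star\|\le R\le B$, and A1 holds. For A2,

$$\|A_\pm-\bar A\|\le\|G\|\,\|Q_+-Q_-\|\le6\lambda\tan\varphi=\mu\alpha\sqrt{T'}\le\zeta_2,$$

$$\operatorname{avg}_c\|\nabla f_c(\theta^\star)\|^2\le6\lambda f(\theta^\star)\le6\lambda f(0)=6\lambda^2\rho^2\le\zeta_1^2.$$

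**Symmetry.** Let $\mathsf J$ be the identity on $Y$ and minus the identity on $X$. Since $\mathsf JQ_+\mathsf J=Q_-$ and $\mathsf JG\mathsf J=G$, we have $f_-=f_+\circ\mathsf J$. Hence $\theta^\star\in Y$. Moreover, in an exact round started in $Y$, the iterates of the two types are images of each other under $\mathsf J$. The new global iterate is then the orthogonal projection on $Y$ of the endpoint of type $+$.

### A.2 Location of the Solution

For $y\in Y$, let $z$ be the $Y$-component of $Q_+y$. This is an invertible diagonal change of variables, and $z_{k,\ell}=y_{k,\ell}$. Put

$$z_{0,\ell}=\frac{\rho}{\tan\varphi}=\frac{2\zeta_1}{\mu\alpha\sqrt{T'}},\qquad\omega=\lambda\tan^2\varphi=\frac{\alpha^2\mu\ell}4.$$

The gate coordinates of $Q_+(y-\theta_+^\star)$ are $x_i=z_{i-1,\ell}\tan\varphi$ and $x'_i=z_{i,1}\tan\varphi$. Since $f=f_+$ on $Y$,

$$2f(y)=\sum_{i=1}^k\Big[\mu\sum_jz_{i,j}^2+M\sum_{j<\ell}(z_{i,j}-z_{i,j+1})^2+2\omega\big(z_{i-1,\ell}^2-z_{i-1,\ell}z_{i,1}+z_{i,1}^2\big)\Big].$$

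Now let $z$ correspond to $\theta^\star$. Set $q_i=\omega(2z_{i,\ell}-z_{i+1,1})$ for $i<k$, and $q_k=0$. Summing the optimality conditions over a final part of chain $i$, and then over the whole chain, gives

$$M(z_{i,j}-z_{i,j+1})=\mu\sum_{j'>j}z_{i,j'}+q_i\qquad(1\le j<\ell),\tag{4}$$

$$\omega z_{i-1,\ell}=2\omega z_{i,1}+\mu\sum_{j}z_{i,j}+q_i.\tag{5}$$

Read backwards from the last coordinate, these equations express every $z_{i,j}$, and also $z_{0,\ell}$, as a multiple of $z_{k,\ell}$. All these multiples are positive. To see this, suppose $z_{k,\ell}>0$. If $z_{i,\ell}>0$ and $q_i\ge0$, then (4) gives $z_{i,1}\ge\dots\ge z_{i,\ell}$, and (5) gives $z_{i-1,\ell}\ge2z_{i,1}$. For $i\geq2$, this yields $0\le q_{i-1}\le2\omega z_{i-1,\ell}$, and the induction continues. As $z_{0,\ell}>0$, we do have $z_{k,\ell}>0$, so all these inequalities hold.

Summing (4) over $j$ and using $\omega\le\mu\ell/4$, we obtain

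$$z_{i,1}-z_{i,\ell}\le\frac{\mu\ell^2/2+2\omega\ell}{M}\,z_{i,1}\le\frac{z_{i,1}}2.$$

Then (5) gives $\omega z_{i-1,\ell}\le(4\omega+\mu\ell)z_{i,1}\le4\mu\ell z_{i,\ell}$, that is, $z_{i,\ell}\ge\alpha^2z_{i-1,\ell}/16$. Therefore

$$z_{k,\ell}\ge\Big(\frac{\alpha^2}{16}\Big)^k\frac{2\zeta_1}{\mu\alpha\sqrt{T'}}=2\Delta,$$

which proves (a).

### A.3 Location of the Iterates

Exact local steps are nonexpansive. They preserve the ball of radius $R$ around $0$, because

$$\|(I-\gamma A_\pm)\theta+\gamma A_\pm\theta_\pm^\star\|\le(1-\gamma\mu)\|\theta\|+\gamma\mu R.$$

Whole rounds inherit both properties. Let $Y_i$ be the span of the first $i$ chains, with $Y_0=\{0\}$, and let $\mathcal K_i$ be its intersection with this ball. A point of the ball has the same distance to $Y_i$ as to $\mathcal K_i$. Let $\Pi$ be the projection on the last two coordinates.

Set $s_0=\ell/\lambda$. Call a round *long* if its length is at least $s_0$, and *short* otherwise.

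**One long round.** Start from $y\in\mathcal K_i$ with $i\le k-1$. Write $Q_+(y-\theta_+^\star)=y'+x$, where $y'\in Y_i$, $x\in X$ and $\|x\|\le R+\rho\le2R$. After $h$ steps, the iterate of type $+$ is

$$\theta_+^\star+Q_+^\top(I-\gamma G)^hy'+Q_+^\top(I-\gamma G)^hx.$$

The matrix $G$ preserves $Y_i$ and $X$, and $\Pi Q_+^\top=\Pi$. So $\Pi$ vanishes on this iterate and, by symmetry, on the iterate of type $-$. The first two terms lie in $Y_i\oplus X$. At $h=H$, the third has norm at most $2Re^{-\lambda\gamma H}\le2Re^{-\ell}$. Projecting on $Y$, we see that the round ends within $2Re^{-\ell}$ of $\mathcal K_i$.

**A block of at most $T$ short rounds.** Start again from $y\in\mathcal K_i$ with $i\le k-1$. For $2\le j\le\ell-1$, let $P_j$ be the projection on the span of $e_{i+1,j},\dots,e_{i+1,\ell}$ and of all chains and gates with index at least $i+2$. It commutes with $Q_\pm$ and annihilates $\theta_\pm^\star$. The only entry of $G$ that couples its range to its kernel is the entry $-M$ between $e_{i+1,j-1}$ and $e_{i+1,j}$. For $j\ge3$, both vectors are fixed by $Q_\pm$, so

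$$P_j\nabla f_\pm(\theta)=P_jA_\pm P_j\theta-M\langle e_{i+1,j-1},\theta\rangle\,e_{i+1,j}.$$

Let $u_j$ be the maximum of $\|P_j\theta\|$ over the clients' current iterates. For $j\geq3$, a local step increases $u_j$ by at most $\gamma Mu_{j-1}$, and averaging does not increase it. Initially all $u_j$ vanish, and $u_2\le R$ at all times.

Let $\tau$ be the sum of the step sizes over the local steps taken so far in the block. Using $(\tau+\gamma)^q\ge\tau^q+q\gamma\tau^{q-1}$, an induction on the steps gives

$$u_j\le R\,\frac{(M\tau)^{j-2}}{(j-2)!}.$$

Here $M\tau\le MTs_0=\ell/50$ and $\ell-3\ge\ell/2$. Hence

$$u_{\ell-1}\le R\Big(\frac{eM\tau}{\ell-3}\Big)^{\ell-3}\le R\Big(\frac e{25}\Big)^{\ell-3}\le Re^{-\ell}.$$

The range of $P_{\ell-1}$ contains that of $\Pi$, as well as all chains with index at least $i+2$. So $\|\Pi\theta\|\le Re^{-\ell}$ throughout the block, and its endpoint, which lies in $Y$, is within $Re^{-\ell}$ of $\mathcal K_{i+1}$.

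**A whole run.** Split a $(T,r)$-run into at most $T$ segments, each a single long round or a maximal block of short rounds. A short block followed by another segment gives an index $t$ with $s_t<s_0\le s_{t+1}$. Each segment is therefore preceded by at most $r=k-1$ short blocks.

We claim that segment number $q$ starts within $2(q-1)Re^{-\ell}$ of $\mathcal K_i$, where $i$ counts the earlier short blocks. This holds for $q=1$. If it holds for $q$, compare the segment with the same rounds started at the nearest point of $\mathcal K_i$. By nonexpansiveness and the two cases above, every iterate of the segment has $\|\Pi\theta\|\le2qRe^{-\ell}$, and the claim holds for $q+1$. Since $q\le T$, this proves (b). ∎

## B Analysis of Arbitrary Schemes – Proof of Theorem 2

**A family of problems.** Write $\mathbb R^{d_0}=V\oplus\mathbb R$ by splitting off the last coordinate, and let $\mathbf e=e_{k,\ell-1}\in V$. The last column of $A_\pm$ is $(-M\mathbf e,\mu+M)$. Let $A'_\pm$ be its block on $V$.

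Put $D=d-d_0+1$, so that $D\ge32n^3d_0$ and $d\le2D$. For $u\in\mathbb R^D$, consider on $V\oplus\mathbb R^D$ the clients with minimizers $(\theta_\pm^\star,0)$ and Hessians

$$A_\pm^u=\begin{pmatrix}A'_\pm&-M\mathbf eu^\top\\-Mu\mathbf e^\top&(\mu+M)I_D\end{pmatrix}.$$

Add independent noises $\xi_1,\dots,\xi_n\sim\mathcal N(0,\nu I_d)$ to the gradients, with $\nu=\sigma^2/d$. Let $\mathbb P_u$ be the law of the record. We pad the record with queries at $0$ so that it has exactly $n$ samples.

If $\|u\|=1$, this problem is the direct sum of the problem of Appendix A, on $V_u=V\oplus\mathbb Ru$, and of the function $\frac{\mu+M}2\|\cdot\|^2$ on $V_u^\perp$, common to all clients. It satisfies A1–A3. The last block of its solution is $z^\star u$, where $z^\star\ge2\Delta$ does not depend on $u$. The law $\mathbb P_0$ serves only as a reference.

**Bound on the information.** Let $\|u\|=1$. At a point $\theta=(\theta',\theta'')$, the exact gradients for $u$ and for $0$ differ by a vector of norm $M\|\Pi_u\theta\|$, where

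$$\Pi_u\theta=\big(\langle\mathbf e,\theta'\rangle,\langle u,\theta''\rangle\big).$$

Under $\mathbb P_u$, each query point is the sum of two terms. The first is the iterate obtained with the same realized round parameters and exact gradients. Proposition 1 holds for all admissible parameters, so its image under $\Pi_u$ has norm at most $\delta$, even when the parameters are adaptive.

The second term is the propagated noise. The matrices $I-\gamma A_\pm^u$ are contractions that commute with the projection $P_{V_u}$ on $V_u$, and $\gamma\le1/L$. So the image of this term under $\Pi_u$ has norm at most

$$Z=\frac1L\sum_{i=1}^n\|P_{V_u}\xi_i\|,\qquad\text{where}\quad\mathbb EZ^2\le\frac{n^2d_0\nu}{L^2}.$$

The chain rule for relative entropy, together with $M\le L$, now gives

$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le\frac{nM^2}{2\nu}\big(2\delta^2+2\,\mathbb EZ^2\big)\le\frac{nM^2\delta^2d}{\sigma^2}+n^3d_0.$$

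By (2) and the condition on $\ell$, we have $M\delta=4\ell^2T\zeta_1e^{-\ell}\le\sigma/(75\sqrt n)$. Hence

$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le\frac D8+\frac D{32}.\tag{6}$$

**Final result.** Draw $u$ uniformly from $\{\pm D^{-1/2}\}^D$. Let $\mathbb P$ be the joint law of $u$ and of a record drawn from $\mathbb P_u$. Let $\mathbb Q$ be their joint law when the record is drawn independently from $\mathbb P_0$. Averaging (6) over $u$ gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le5D/32$.

Let $\mathcal E$ be the event that $\hat\theta$ is at distance less than $\Delta$ from the solution of problem $u$. On this event, the last block of $\hat\theta$ satisfies $\|\hat\theta''-z^\star u\|<z^\star/2$. It is then nonzero, and $\langle\hat\theta''/\|\hat\theta''\|,u\rangle>\sqrt3/2$. Hoeffding's inequality gives $\mathbb Q(\mathcal E)\le e^{-3D/8}$.

By the data processing inequality,

$$\mathbb P(\mathcal E)\,\frac{3D}8\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2\le\frac{3D}{16}.$$

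So $\mathbb P(\mathcal E)\le1/2$, and the same bound holds for at least one $u$. ∎

## C Analysis of the Extrapolated Estimators

### C.1 A Single Run

Let $\gamma\le1/L$ and $s=\gamma H\le1/\mu$, and let $\Phi_h$ be the exact round map with $h$ steps of size $\gamma$. Put $E_c=A_c-\bar A$, $g_c=\nabla f_c(\theta^\star)$, and

$$\Gamma_h=\operatorname{avg}_c(I-\gamma A_c)^h,\qquad\Gamma=\Gamma_H,\qquad U_c=\gamma\sum_{h=0}^{H-1}(I-\gamma A_c)^h.$$

Define $U_0$ like $U_c$, with $\bar A$ in place of $A_c$. The map $\Phi_h$ is affine with linear part $\Gamma_h$, and

$$\Phi_H(\theta)-\theta^\star=\Gamma(\theta-\theta^\star)-v,\qquad v=\operatorname{avg}_cU_cg_c.$$

The limiting bias is $b=-(I-\Gamma)^{-1}v$. We will use the identity

$$(I-\gamma A_c)^h-(I-\gamma\bar A)^h=-\gamma\sum_{j=0}^{h-1}(I-\gamma A_c)^jE_c(I-\gamma\bar A)^{h-1-j}.\tag{7}$$

From A1, $\mu s\le1$ and (7), we obtain

$$0\preceq\Gamma\preceq e^{-\mu s}I,\qquad I-\Gamma=\operatorname{avg}_cU_cA_c\succeq\frac{\mu s}2I,\qquad\|U_c-U_0\|\le\frac{s^2}2\|E_c\|.\tag{8}$$

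The two bias bounds in the next lemma are known up to constants (Mangold et al., 2025; Wang, 2026). We include short proofs.

**Lemma 1.** *Assume A1–A3.*

*(a) We have $\|b\|\le\min\{s\zeta_1\zeta_2/\mu,\ \zeta_1\sqrt{2s/\mu}\}$ and $\Phi_H^K(0)-\theta^\star=-\Gamma^K\theta^\star+(I-\Gamma^K)b$ for all $K\ge0$.*

*(b) Consider a run with step size $\gamma$, batch size $m$ and any fixed numbers of local steps. The mean squared distance between its endpoint and that of the exact run is at most $\gamma\sigma^2/(\mu Nm)$.*

*Proof.* (a) The identity follows by iterating $\Phi_H$. Since $\operatorname{avg}_cg_c=0$, we have $v=\operatorname{avg}_c(U_c-U_0)g_c$. So $\|v\|\le s^2\zeta_1\zeta_2/2$, and (8) gives the first bound.

Likewise, $v=-\operatorname{avg}_c(sI-U_c)g_c$. The commuting matrices $sI-U_c$ and $I-(I-\gamma A_c)^H$ satisfy

$$0\preceq sI-U_c\preceq s\big(I-(I-\gamma A_c)^H\big)\preceq sI.$$

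Thus $\operatorname{avg}_c(sI-U_c)^2\preceq s^2(I-\Gamma)$. By the Cauchy-Schwarz inequality,

$$\langle b,(I-\Gamma)b\rangle=-\langle b,v\rangle\le s\zeta_1\langle b,(I-\Gamma)b\rangle^{1/2}.$$

With (8), this gives $\mu s\|b\|^2/2\le s^2\zeta_1^2$, which is the second bound.

(b) The batch noise of one client, $j$ local steps before the end, enters the endpoint through a deterministic matrix of norm at most $\gamma(1-\gamma\mu)^j/N$. These contributions are orthogonal in $L^2$ by A3. Their total variance is at most $\frac{\gamma^2\sigma^2}{Nm}\sum_{j\ge0}(1-\gamma\mu)^{2j}\le\frac{\gamma\sigma^2}{\mu Nm}$. ∎

### C.2 Extrapolation with Restarts – Proof of Theorem 3

Here $s=1/(\mu S)$ and $\mu sK=\ell$. Put $\eta=e^{-\ell}$ and $\beta=\zeta_2^2/(\mu^2S)$. If $\beta>1$, then $\psi_r(S)=\zeta_1/(\mu\sqrt S)$ and the theorem follows from Lemma 1. Assume now that $\beta\le1$.

**Contraction.** Since $\Phi_1(\theta)=\theta-\gamma\nabla f(\theta)$, definition (3) gives

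$$\mathsf C(\theta)-\theta^\star=(I-P\bar A)(\theta-\theta^\star),\qquad P=\Big(\sum_tw_t\Gamma^t\Big)\Big(\gamma\sum_hw'_h\Gamma_h\Big).$$

Let $P_0=(\sum_{t<K}\Gamma^t)\operatorname{avg}_cU_c$ be the same matrix with unit weights. We apply Lemma 2 to the eigenvalues of $\Gamma$ and of each $I-\gamma A_c$, and obtain $\|P-P_0\|\le4Ks\,2^{-p}$. Hence $\|(P-P_0)\bar A\|\le4\kappa\ell\,2^{-p}\le\eta$.

Because $\operatorname{avg}_cE_c=0$, we have $\operatorname{avg}_cU_c\bar A=I-\Gamma-\operatorname{avg}_c(U_c-U_0)E_c$. Therefore

$$I-P_0\bar A=\Gamma^K+\Big(\sum_{t<K}\Gamma^t\Big)\operatorname{avg}_c(U_c-U_0)E_c.$$

By (8), this matrix has norm at most $\eta+\frac2{\mu s}\cdot\frac{s^2\zeta_2^2}2=\eta+\beta$. We conclude that

$$\|\mathsf C(\theta)-\theta^\star\|\le(\beta+2\eta)\,\|\theta-\theta^\star\|.\tag{9}$$

**Bound on the bias.** Let $b_0=\zeta_1\zeta_2/(\mu^2S)$, so that $b_0\le B$ and $\beta^rb_0=\psi_r(S)$. By Lemma 1(a) and (9),

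$$\|\mathsf C^r(\Phi_H^K(0))-\theta^\star\|\le(\beta+2\eta)^r(b_0+\eta B)\le\psi_r(S)+2\cdot3^r\eta B.$$

The last step expands the product and uses $\beta,\eta\le1$.

**The runs.** In each run of the expansion, the numbers of local steps begin with $K$ copies of $H$. They continue with at most $r$ pieces of the form $(1,h,H,\dots,H)$ or $(h,H,\dots,H)$, where $h$ is omitted if it is zero. Each piece is non-decreasing and has at most $K+1$ rounds.

The sequence thus has at most $(r+1)(K+1)$ terms and at most $r$ descents. It starts at its maximum, so a descent precedes the first upward crossing of any level, and another lies between any two such crossings. There are therefore at most $r$ restarts.

Since $p$, $\log K$ and $\log H$ are $O(\ell)$, the sum (3) has $O(\ell^4)$ nonzero terms. This gives at most $(C\ell^4)^r$ runs.

**Bound on the noise.** We have $KH\le2\ell\kappa$, so the absolute coefficients of the runs sum to at most $(1+2KH)^r\le(5\ell\kappa)^r$. Minkowski's inequality, Lemma 1(b) and $\gamma\le1/\mu$ give the last term of the theorem. ∎

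### C.3 Communication Complexity – Proof of Corollary 1

Let $S_\epsilon>0$ solve $\psi_r(S_\epsilon)=\epsilon$, so that $T_r^\star(\epsilon)=\max\{1,\min\{\kappa,S_\epsilon\}\}$. By (1), we have $\psi_r(xS)\le\psi_r(S)/\sqrt x$ for $x\ge1$.

(a) Take $S=\lceil18S_\epsilon\rceil$. Then $\sqrt2\,\psi_r(S)\le\epsilon/3$ and $\min\{S,\kappa\}\le19\,T_r^\star(\epsilon)$. If $S\le\kappa$, apply Theorem 3 with $\ell=O_r(\log\Lambda)$ and $m=\Lambda^{O_r(1)}$, chosen so that each remaining term is at most $\epsilon/3$. If $S>\kappa$, use one run with $H=1$, $\gamma=1/L$ and $\lceil\kappa\ell\rceil$ rounds. Its limiting bias is zero, so Lemma 1 bounds its error by $e^{-\ell}B+\sigma/(\mu\sqrt{Nm})\le\epsilon$. Both cases respect the stated budgets.

(b) Take $\ell=\max\{6,\lceil\log(\kappa\zeta_1\sqrt n/\sigma)\rceil\}$. Since $\zeta_1/\sigma\le\Lambda^2$, we have $\ell=O_a(\log\Lambda)$. If (2) fails, then $T>\kappa/(300\ell^2)$. Otherwise, Theorem 2 gives $\Delta\le\sqrt2\,\epsilon$, and hence $S_\epsilon\le1800\cdot256^{r+1}\ell^3T$. As $T\ge1$, the result follows in both cases. ∎

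### C.4 Two-Run Richardson-Romberg – Proof of Proposition 2

Let $\mathrm b_{\mathrm h}=\bar A^{-1}\operatorname{avg}_cE_cg_c$ be the heterogeneity coefficient of Mangold et al. (2025). In the setting of Appendix C.1, we claim that

$$\Big\|b-\frac{\gamma(H-1)}2\,\mathrm b_{\mathrm h}\Big\|\le\frac{2s\zeta_1\zeta_2}\mu\min\{1,Ls\}.\tag{10}$$

For $Ls>1$, this follows from Lemma 1(a) and $\|\mathrm b_{\mathrm h}\|\le\zeta_1\zeta_2/\mu$.

Let $Ls\le1$. Each summand in (7) differs from $E_c$ by at most $(h-1)\gamma L\|E_c\|$ in norm. Summing over $h$, we get

$$\Big\|\frac vs+\frac{\gamma(H-1)}2\bar A\,\mathrm b_{\mathrm h}\Big\|\le\frac{Ls^2\zeta_1\zeta_2}3.$$

For $x\in[\mu,L]$, we have $(1-Ls/2)sx\le1-(1-\gamma x)^H\le sx$. Thus $(1-Ls/2)\bar A\preceq(I-\Gamma)/s\preceq\bar A$, and inversion gives $\|s(I-\Gamma)^{-1}-\bar A^{-1}\|\le Ls/\mu$. Since $\|v/s\|\le s\zeta_1\zeta_2/2$, the left-hand side of (10) is at most $(\frac13+\frac12)Ls^2\zeta_1\zeta_2/\mu$. This proves the claim.

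Apply (10) with step sizes $\gamma$ and $2\gamma$. The terms in $\mathrm b_{\mathrm h}$ cancel in $\vartheta_T$, and the remainders give the first term of the proposition. By Lemma 1(a), each exact run ends within $(1+\sqrt2)Be^{-\mu sT}$ of its limit, which gives the second term. Lemma 1(b) gives the third. ∎

## D Technical Lemma on Geometric Sums

**Lemma 2.** *For integers $K,p\ge1$, there are weights $w_0,\dots,w_{K-1}\ge0$ with sum $K$, at most $1+p\lceil\log_2K\rceil$ of them nonzero, such that*

$$\sup_{x\in[0,1]}\Big|\sum_{t=0}^{K-1}(w_t-1)\,x^t\Big|\le2K\,2^{-p}.$$

*Proof.* Set $w_0=1$. Split $\{1,\dots,K-1\}$ into $\lceil\log_2K\rceil$ blocks by intersecting it with the intervals $[q,2q)$, where $q$ is a power of two. Fix such a block $\mathcal I$. By Carathéodory's theorem for cones, the vector $\sum_{t\in\mathcal I}(1,t,\dots,t^{p-1})\in\mathbb R^p$ is a nonnegative combination of at most $p$ of its summands. We take these coefficients as the weights on $\mathcal I$. They sum to $|\mathcal I|$, and they reproduce the sum over $\mathcal I$ of every polynomial of degree less than $p$.

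Let $x=e^{-a}$ with $a\ge0$. On $[q,2q]$, the function $t\mapsto e^{-at}$ differs from its Taylor polynomial of degree $p-1$ at $3q/2$ by at most

$$\frac{a^pe^{-aq}(q/2)^p}{p!}\le2^{-p}.$$

The block therefore contributes an error of at most $2|\mathcal I|\,2^{-p}$. Summing over blocks proves the bound for $x>0$, and the case $x=0$ follows by continuity. ∎
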